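# Rigidity of Wasserstein barycenters in the space of Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Wasserstein barycenter of two Gaussian mixtures, one of them absolutely continuous, is again a finite Gaussian mixture. If this happens at a single intermediate time, then the optimal map is affine. The result holds in every dimension and for any number of components, and it proves in this setting a conjecture of Delon and Desolneux. The same rigidity holds for mixtures of densities $e^{-q}$ with $q$ a coercive polynomial. The proof rests on a local-to-global property of the two Monge–Ampère equations that link three mixtures on one geodesic.

## 1. Introduction

Gaussian distributions are stable under optimal transport: the Wasserstein geodesic between two of them consists of Gaussians [14], and their barycenters are Gaussian too [1]. Applications usually call for Gaussian Mixture Models (GMM), and one would like to interpolate between two mixtures without leaving the model. For this purpose, Delon and Desolneux [10] introduced the distance $MW_2$, in which only GMM couplings are allowed. Its discrete form also appears in [8], and it was extended to other mixtures in [11].

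The construction is motivated by the belief that the true $W_2$ geodesics leave the set of mixtures. Proposition 3 of [10] shows that the optimal *plan* is not a GMM when $\mu_0$ is absolutely continuous and $\mu_1$ is not an affine image of $\mu_0$. For the *barycenters*, Section 3.2 of [10] conjectures that they are usually not GMM at any intermediate time. It checks this on a one-dimensional example with a two-point target, where the interpolated density vanishes on an interval.

No such obstruction is visible between smooth mixtures. The barycenter then has a positive analytic density, it is a limit of GMM, and in dimension $d\ge2$ it is known only through a Monge–Ampère equation. Stability under barycenters has been studied for location-scatter families [2, 3] and for classes of distributions on the line [17]. We do not know of an earlier result that decides the question for an individual pair of smooth mixtures in arbitrary dimension.

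We prove the conjecture under exactly the hypotheses of Proposition 3 of [10], with no exceptional time and no genericity assumption. The contributions are these.

1. If $\mu_0,\mu_1$ are GMM, $\mu_0$ is absolutely continuous, and one intermediate barycenter is a GMM, then the optimal map is affine. This occurs if and only if $MW_2(\mu_0,\mu_1)=W_2(\mu_0,\mu_1)$ (Theorem 2).
2. The same rigidity holds for finite mixtures of densities $e^{-q}$, with $q$ a coercive polynomial of any degree (Theorem 1).
3. Every local solution of the equations linking three such mixtures extends to the whole space (Proposition 3).
4. We treat barycenters of any number of mixtures on the line, and we obtain an algebraicity result for Student mixtures.

The idea is that three densities on a geodesic give two Monge–Ampère equations for one potential. Their compatibility condition is positive definite in the third derivatives. It follows that the solution belongs to a finite-dimensional algebraic family of global solutions, along which the mixture weights may vary. Conservation of mass along this family then forces the components of the three mixtures to correspond one by one.

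Several ingredients are classical. The third-derivative computation is in the spirit of Calabi [7], the elimination of high derivatives follows the methods of Ritt and Kolchin [13], and the use of logarithmic differentials comes from Ax [5] and Rosenlicht [16]. Transcendence arguments were applied to a different question about GMM in [4].

Section 2 collects the results that we need. Sections 3 and 4 study the pair of Monge–Ampère equations, first pointwise and then globally. The rigidity theorems are proved in Section 5 and extended in Section 6.

## Notations

- $T\#\mu$ is the image of $\mu$ by $T$, and $\mathrm P_t(x,y)=(1-t)x+ty$.
- $GMM_d(K)$ is the set of mixtures of at most $K$ possibly degenerate Gaussians on $\mathbb R^d$, and $GMM_d(\infty)=\bigcup_K GMM_d(K)$.
- Mixtures are always finite, and written with positive weights and pairwise distinct components.
- For $\alpha\in\mathbb N^d$, $|\alpha|$ is its length and $\partial^\alpha$ the associated derivative. The canonical basis is $(e_a)_{1\le a\le d}$.
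- $M>0$ means that the symmetric matrix $M$ is positive definite.
- "Analytic" means real analytic.

## 2. Reminders: mixtures, optimal maps and algebraic varieties

### 2.1. Two classes of densities

**Definition 1.** A probability density $g$ on $\mathbb R^d$ is *admissible* if it is smooth and positive, and $\nabla\log g=r/h$ for a polynomial map $r$ and a polynomial $h$ without real zeros. We write $\mathcal E_d$ for the set of mixtures of probability densities $e^{-q}$, where $q$ is a real polynomial tending to $+\infty$ at infinity.

Admissible densities are analytic. They include Student densities and the components of the elements of $\mathcal E_d$. The set $\mathcal E_d$ contains every absolutely continuous GMM. Its elements have finite moments, since a coercive polynomial grows at least like a positive power of $\|x\|$.

### 2.2. Optimal transport seen from the barycenter

Let $\mu_0,\mu_1$ have finite second moments, and let $\mu_0$ have a positive density. The optimal plan for $W_2$ is unique and equals $\gamma=(\mathrm{Id},T)\#\mu_0$, where $T=\nabla\varphi$ is the only gradient of a convex function that sends $\mu_0$ to $\mu_1$ [6]. For $t\in(0,1)$, the barycenter $\mu_t=\mathrm P_t\#\gamma$ is the unique minimizer [1] of
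$$\nu\mapsto(1-t)W_2^2(\mu_0,\nu)+tW_2^2(\mu_1,\nu). \tag{2.1}$$

We use the following regularity result. *The optimal map between two positive analytic densities on $\mathbb R^d$ is an analytic diffeomorphism of $\mathbb R^d$.* It is a smooth diffeomorphism by Caffarelli's theory, in the form of [9, Corollary 5]. Its potential is then a smooth solution of an analytic elliptic equation, hence analytic [15].

Throughout the paper, $t\in(0,1)$ is fixed and
$$s_0=-t,\qquad s_t=0,\qquad s_1=1-t.$$
To a function $\psi$ we associate
$$T_j(z)=z+s_j\nabla\psi(z),\qquad M_j=\mathrm I_d+s_jD^2\psi,\qquad j\in\{0,t,1\}.$$
Note that $(1-t)M_0+tM_1=\mathrm I_d$.

**Lemma 1.** *The measure $\mu_t$ is absolutely continuous. There is a $C^1$ function $\psi$ such that $T_j$ is the optimal map from $\mu_t$ to $\mu_j$ for $j=0,1$, and $T_0\circ((1-t)\mathrm{Id}+tT)=\mathrm{Id}$ almost everywhere.*

*Proof.* The function $\varphi_t=(1-t)\|x\|^2/2+t\varphi$ is strongly convex, so its Legendre transform $\varphi_t^*$ has a $(1-t)^{-1}$-Lipschitz gradient. Set $\psi=(\|z\|^2/2-\varphi_t^*)/t$. Then $T_0=\nabla\varphi_t^*$, and $T_1$ is the gradient of the convex function $(\|z\|^2/2-(1-t)\varphi_t^*)/t$.

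Almost everywhere, $T_0\circ\nabla\varphi_t=\mathrm{Id}$ and $T_1\circ\nabla\varphi_t=T$. Since $\mu_t=\nabla\varphi_t\#\mu_0$, we get $T_j\#\mu_t=\mu_j$. Finally, if $N$ is Lebesgue negligible, so is its Lipschitz image $T_0(N)$, and $\mu_t(N)\le\mu_0(T_0(N))=0$. ∎

### 2.3. Two properties of algebraic varieties

Let $Y$ be an irreducible reduced affine variety over $\mathbb R$, with function field $F$. Its smooth real points form an analytic manifold of dimension $\dim Y$, and every nonempty Euclidean open subset of this manifold is Zariski dense in $Y$.

The first property is **Hironaka's theorem** [12]. *Let $S\neq0$ be a regular function such that $\{S\ne0\}$ is smooth. There are a smooth variety $\widetilde Y$ and a proper morphism $\rho:\widetilde Y\to Y$, both defined over $\mathbb R$, such that $\rho$ is an isomorphism over $\{S\neq0\}$ and $\{S\circ\rho=0\}$ is a simple normal crossing divisor.* In particular, near a real point of $\widetilde Y$ there are holomorphic coordinates $\zeta$, real exactly at real points, in which $S\circ\rho$ is a monomial times a function without zeros.

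The second property is classical [5, 16]. A proof is included in the Appendix.

**Lemma 2.**

*(a) If $f_i\in F\setminus\{0\}$, $Q\in F$, $\theta_i\in\mathbb R$ and $\sum_i\theta_i\,df_i/f_i+dQ=0$, then $dQ=0$.*

*(b) Let $f_i,Q_i\in F$, with $d(Q_i-Q_l)\ne0$ for $i\neq l$. If $\sum_i f_ie^{Q_i}=0$ on a nonempty open set of smooth real points, then every $f_i$ is zero.*

## 3. Some properties of three mixtures on a geodesic

In this section and the next, we fix three disjoint nonempty finite sets $\mathcal I_0,\mathcal I_t,\mathcal I_1$, and an admissible density $g_i$ for each $i$ in their union. For positive weights $c=(c_i)$, **not necessarily normalized**, we write $p_j^c=\sum_{i\in\mathcal I_j}c_ig_i$.

### 3.1. Local solutions

**Definition 2.** A *local solution with weights $c$* is an analytic function $\psi$ on a nonempty connected open set $\Omega\subset\mathbb R^d$ such that
$$M_j>0\quad\text{and}\quad p_j^c(T_j(z))\det M_j(z)=p_t^c(z),\qquad j=0,1.$$

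By Section 2.2, if $\mu_0,\mu_t,\mu_1$ are mixtures of admissible densities, then the function of Lemma 1 is a local solution on $\Omega=\mathbb R^d$.

To remove the weights from the equations, we set
$$u_i(z)=c_i\,g_i(T_j(z))\quad(i\in\mathcal I_j),\qquad U_j=\sum_{i\in\mathcal I_j}u_i .$$
Every local solution, whatever its weights, satisfies
$$U_j\det M_j=U_t,\qquad \nabla u_i=u_i\,M_j\,(\nabla\log g_i)(T_j)\quad(i\in\mathcal I_j). \tag{3.1}$$

We write $w_\alpha=\partial^\alpha\psi$ and $w^{(k)}=(w_\alpha)_{|\alpha|=k}$, and we use the same letters for independent variables. Let
$$\mathcal U=\{(z,u,w^{(1)},w^{(2)})\;:\;u_i>0\text{ for all }i,\ M_0>0,\ M_1>0\}.$$
Let $\mathcal A_2$ be the ring of quotients of real polynomials in these variables whose denominators have no zero in $\mathcal U$. For $k\geq 3$, let $\mathcal A_k=\mathcal A_2[w^{(3)},\dots,w^{(k)}]$.

The rule $\partial_aw_\alpha=w_{\alpha+e_a}$ and the second equation in (3.1) define derivations $\partial_a:\mathcal A_k\to\mathcal A_{k+1}$. Their values are affine in $w^{(k+1)}$, and they agree with ordinary differentiation along any local solution.

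### 3.2. Pointwise identities

**Proposition 1.** *For each $k\ge3$ there is an element $E_k\in\mathcal A_k$ which vanishes along all local solutions, for all weights, and has the form*
$$E_k=N_k(w^{(k)})+R_k .$$
*Here $N_k$ is a quadratic form with coefficients in $\mathcal A_2$, positive definite at each point of $\mathcal U$, and $R_k$ is affine in $w^{(k)}$ with coefficients in $\mathcal A_{k-1}$.*

*Proof.* Put $H=D^2\psi$, $H_a=\partial_aH$, $B_j=M_j^{-1}$ and $G_j=\log(U_t/U_j)$. By (3.1), $\partial_aG_j\in\mathcal A_2$. Differentiating $\log\det M_j=G_j$ gives, for $j=0,1$,
$$\operatorname{tr}(B_jH_a)=\frac{\partial_aG_j}{s_j},\qquad \operatorname{tr}(B_j\partial_a\partial_bH)-s_j\operatorname{tr}(B_jH_aB_jH_b)=\frac{\partial_a\partial_bG_j}{s_j}. \tag{3.2}$$

Multiply the second identity by $(B_{1-j})_{ab}$ and sum over $a,b$. For both values of $j$, the fourth-order term is
$$\sum_{a,b,a',b'}(B_0)_{ab}(B_1)_{a'b'}\,\partial_a\partial_b\partial_{a'}\partial_{b'}\psi .$$
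It disappears by subtraction. Because $s_0$ and $s_1$ have opposite signs, the quadratic terms add up:
$$\begin{aligned}&t\sum_{a,b}(B_1)_{ab}\operatorname{tr}(B_0H_aB_0H_b)+(1-t)\sum_{a,b}(B_0)_{ab}\operatorname{tr}(B_1H_aB_1H_b)\\&\qquad+\frac{\operatorname{tr}(B_1D^2G_0)}{t}+\frac{\operatorname{tr}(B_0D^2G_1)}{1-t}=0 .\end{aligned} \tag{3.3}$$
In an orthonormal basis that diagonalizes $H$ at the point considered, the first line is a sum of all the $(\partial_a\partial_b\partial_l\psi)^2$ with positive coefficients. The second line is affine in $w^{(3)}$. This defines $E_3$.

For higher orders, let $L=\sum_{a,b}(B_0)_{ab}\partial_a\partial_b$. We claim that, along local solutions, $Lw_\alpha$ equals an element $r_\alpha\in\mathcal A_{|\alpha|+1}$, which is affine in $w^{(|\alpha|+1)}$ when $|\alpha|\ge3$. For $|\alpha|=1$ this is (3.2). The claim follows by induction from
$$Lw_{\alpha+e_l}=\partial_l r_\alpha-\sum_{a,b}(\partial_lB_0)_{ab}\,w_{\alpha+e_a+e_b},$$
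since the entries of $\partial_lB_0$ belong to $\mathcal A_3$.

Suppose that $E_k$ has been constructed. If $v,v'$ range over its variables, the chain rule gives
$$LE_k=\sum_{v,v'}\frac{\partial^2E_k}{\partial v\,\partial v'}\sum_{a,b}(B_0)_{ab}\,\partial_av\,\partial_bv'+\sum_v\frac{\partial E_k}{\partial v}\,Lv .$$
Define $E_{k+1}$ by replacing $Lw_\alpha$ with $r_\alpha$ for $|\alpha|=k$. It belongs to $\mathcal A_{k+1}$ and vanishes along local solutions.

After this replacement, the second sum is affine in $w^{(k+1)}$. The first sum is quadratic in $w^{(k+1)}$ only through the terms where $v$ and $v'$ both have order $k$. The quadratic part is therefore
$$N_{k+1}(W)=2\sum_{a,b}(B_0)_{ab}\,N_k(W_a,W_b),\qquad W_a=(W_{\alpha+e_a})_{|\alpha|=k},$$
where $N_k(\cdot,\cdot)$ is the polar form. It is positive definite because $B_0$ and $N_k$ are. ∎

An induction on $k$ gives an estimate which does not involve the size of the domain.

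**Corollary 1.** *For each compact set $\mathcal K\subset\mathcal U$ and each $k\geq1$, there is a constant $C$ with the following property. If a local solution, with any weights, satisfies $(z,u,w^{(1)},w^{(2)})\in\mathcal K$ at one point, then $\|w^{(k)}\|\le C$ at that point.*

### 3.3. Finitely many derivatives determine the others

Fix a local solution $\psi$ on $\Omega$. Inside the fraction field of the analytic functions on $\Omega$, let $F_k$ be the field generated over $\mathbb R$ by $z,u,w^{(1)},\dots,w^{(k)}$. For $k\ge2$, we have $\partial_aF_k\subset F_{k+1}$.

**Proposition 2.** *There is $m\ge3$ such that $F_m$ is stable under all the $\partial_a$.*

*Proof.* Order multi-indices by length, and then lexicographically. This order is compatible with addition. For $|\alpha|\ge3$, call $\alpha$ *dependent* if $w_\alpha$ is algebraic over the field generated by $z$, $u$ and the $w_\beta$ with $0<\beta<\alpha$. Otherwise call it *free*.

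Let $\alpha$ be dependent. Clearing denominators in its minimal polynomial gives a relation $R=0$ in which $\partial R/\partial w_\alpha$ is a nonzero function. Applying $\partial_a$ to this relation, we find
$$w_{\alpha+e_a}\in F_{|\alpha|}+\sum_{|\beta|=|\alpha|,\ \beta<\alpha}F_{|\alpha|}\,w_{\beta+e_a}. \tag{3.4}$$
In particular, $\alpha+e_a$ is dependent.

By Dickson's lemma, the dependent indices have finitely many minimal elements for the componentwise order. Choose $k\ge4$ larger than all their lengths. Then every dependent index of length $k$ has the form $\alpha+e_a$ with $\alpha$ dependent.

Let $\xi_1,\dots,\xi_n$ be the free derivatives of order $k$. They are algebraically independent over $F_{k-1}$. By (3.4) and induction along the order,
$$w^{(k)}=V_0+\xi_1V_1+\dots+\xi_nV_n,$$
where the vectors $V_l$ have entries in $F_{k-1}$.

Suppose that $n\ge1$. Then $V_1$ has an entry equal to $1$. The relation $E_k=0$ is a polynomial equation in the $\xi_l$ over $F_{k-1}$, so all its coefficients vanish. The coefficient of $\xi_1^2$ is $N_k(V_1)$, which is positive at every point of $\Omega$ where $V_1$ is defined. This is a contradiction.

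Hence $n=0$ and $F_k=F_{k-1}$. We take $m=k-1$. ∎

## 4. From local to global solutions

### 4.1. An algebraic family of solutions

We keep $\psi$ and $m$ as above, and define the jet map
$$\mathcal J(z)=(z,u(z),w^{(1)}(z),\dots,w^{(m)}(z)).$$
Its components generate an $\mathbb R$-algebra $A$, which is a domain with fraction field $F=F_m$. Let $Y=\operatorname{Spec}A$, the Zariski closure of $\mathcal J(\Omega)$. We view $z$, $u_i$, $w_\alpha$ and $T_j$ as functions on $Y$. The original functions on $\Omega$ are recovered by composing with $\mathcal J$.

By Proposition 2, we can choose $S\in A\setminus\{0\}$ such that:

- $A[1/S]$ is stable under the $\partial_a$;
- each $u_i$, and the denominator of each $(\nabla\log g_i)(T_j)$, is invertible in $A[1/S]$;
- $Y^\circ=\{S\ne0\}$ is smooth.

Every $w_\alpha$ with $|\alpha|\ge1$ is then a regular function on $Y^\circ$. The derivations $\partial_a$ define commuting algebraic vector fields $X_a$ on $Y^\circ$, with $X_az_b=\delta_{ab}$. For each complex point $y\in Y^\circ$, their flows give a holomorphic map $\Phi_y$, from a neighborhood of $z(y)$ in $\mathbb C^d$ to $Y^\circ$, such that
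$$\Phi_y(z(y))=y,\qquad\partial_a\Phi_y=X_a\circ\Phi_y .$$

Let $Y_+$ be the set of real points of $Y$ with $(z,u,w^{(1)},w^{(2)})\in\mathcal U$. It is open among the real points. Let $Y_+^\circ=Y_+\cap Y^\circ$. This manifold contains $\mathcal J(z)$ for $z$ in a dense open subset of $\Omega$.

**Lemma 3.** *For $y\in Y_+^\circ$, the map $\Phi_y$ is, near $z(y)$ in $\mathbb R^d$, the jet map of a local solution $\psi_y$ with weights*
$$c_i(y)=\frac{u_i(y)}{g_i(T_j(y))},\qquad i\in\mathcal I_j. \tag{4.1}$$
*Moreover, $\partial^\alpha\psi_y(z(y))=w_\alpha(y)$ for all $|\alpha|\geq1$.*

*Proof.* The fields $X_a$ are real, so $\Phi_y$ is real at real points. Since $X_aw_\alpha=w_{\alpha+e_a}$, the field $w^{(1)}\circ\Phi_y$ has a symmetric Jacobian. It is the gradient of an analytic function $\psi_y$, and $\partial^\alpha\psi_y=w_\alpha\circ\Phi_y$.

The equations (3.1) hold in $A[1/S]$, hence along $\Phi_y$. The second one shows that $u_i/g_i(T_j)$ is constant along $\Phi_y$. The first one is then the equation of Definition 2. The conditions $M_j>0$ hold near $z(y)$ by continuity. ∎

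### 4.2. A uniform radius of convergence

The fields $X_a$ may have poles on $\{S=0\}$, and Corollary 1 gives no control on the growth of its constants with $k$. The next lemma obtains this control from the maximum principle.

**Lemma 4.** *For each compact set $\mathcal K\subset Y_+$, there is $r>0$ such that, for all $y\in\mathcal K\cap Y^\circ$, the Taylor series of $\psi_y$ at $z(y)$ converges on the ball of radius $r$.*

*Proof.* Let $\rho:\widetilde Y\to Y$ be given by Hironaka's theorem, and let $\tilde y$ be a real point with $\rho(\tilde y)\in\mathcal K$. In the coordinates of Section 2.3 centered at $\tilde y$, take a closed complex polydisc $\Delta=\{|\zeta_l|\le\delta\text{ for all }l\}$. We choose $\delta$ so small that $S\circ\rho$ is a monomial times a function without zeros near $\Delta$, and that the real points of $\Delta$ are sent into $Y_+$. Their image is then a compact subset of $Y_+$.

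We first show that every $w_\alpha\circ\rho$ is holomorphic near $\Delta$. Since $w_\alpha\in A[1/S]$, we can write
$$w_\alpha\circ\rho=f/\zeta^\beta,$$
with $f$ holomorphic near $\Delta$. The real points of $\Delta$ with nonzero coordinates are sent into $Y^\circ_+$. By Lemma 3 and Corollary 1, $w_\alpha\circ\rho$ is bounded on these points.

If $\beta_l>0$, it follows that $f$ vanishes at the real points of $\Delta\cap\{\zeta_l=0\}$. It therefore vanishes on the complex hyperplane $\{\zeta_l=0\}$, and $\zeta_l$ divides $f$. Repeating the argument removes the denominator.

Now consider the torus $\{|\zeta_l|=\delta\text{ for all }l\}$. Its image by $\rho$ is a compact set of complex points of $Y^\circ$. For $y$ in this compact set, the maps $\Phi_y$ are defined and uniformly bounded on polydiscs of a common radius $r$. Cauchy's inequalities for $w_{e_a}\circ\Phi_y$ give, on the torus,
$$|w_{\alpha+e_a}\circ\rho|\le C\,\alpha!\,r^{-|\alpha|},$$
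with $C$ and $r$ independent of $\alpha$. By the maximum principle, the same inequalities hold on all of $\Delta$.

Since $\rho$ is proper, the real points above $\mathcal K$ form a compact set, which is covered by finitely many such polydiscs. Each point of $\mathcal K\cap Y^\circ$ has a real preimage. The lemma follows from the last statement of Lemma 3. ∎

### 4.3. Continuation to the whole space

**Proposition 3.** *For every $y\in Y_+^\circ$, the function $\psi_y$ extends to a solution on $\mathbb R^d$ with weights $c(y)$, whose jet map takes its values in $Y_+$. In particular, every local solution extends to $\mathbb R^d$.*

*Proof.* Suppose that $\psi_y$ extends analytically to an open ball $\mathcal B$ of center $z(y)$ and finite radius $R$. Let $\mathcal J_y$ be its jet map, with $u_i=c_i(y)g_i(T_j)$.

By analytic continuation, $\mathcal J_y$ takes its values in $Y$, and (3.1) holds on $\mathcal B$. Thus $\det M_j$ never vanishes, and $M_0,M_1>0$ by connectedness. So $\psi_y$ is a local solution on $\mathcal B$.

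Since $(1-t)M_0+tM_1=\mathrm I_d$, the Hessian of $\psi_y$ is bounded. Hence the maps $T_j$ are bounded on $\mathcal B$, and each $u_i$ stays between two positive constants. By (3.1), the determinants of $M_0$ and $M_1$ are bounded below by a positive constant, and so are their eigenvalues. Corollary 1 bounds the remaining components of $\mathcal J_y$. Therefore $\mathcal J_y(\mathcal B)$ lies in a compact subset of $Y_+$.

The set $D=\{z\in\mathcal B:S(\mathcal J_y(z))\ne0\}$ is dense in $\mathcal B$. On $D$ we have $\partial_a\mathcal J_y=X_a\circ\mathcal J_y$, because this becomes an analytic identity on $\mathcal B$ after multiplication by a power of $S\circ\mathcal J_y$. Near each $z\in D$, the map $\mathcal J_y$ thus coincides with $\Phi_{\mathcal J_y(z)}$. By Lemma 4, the Taylor series of $\psi_y$ at the points of $D$ converge on balls of a common radius $r>0$.

Each series agrees with $\psi_y$ on the intersection of its ball with $\mathcal B$, which is convex. If two of these balls meet, their intersection is convex and contains the midpoint of their centers, a point of $\mathcal B$. The series therefore agree on overlaps, and they extend $\psi_y$ to the ball of radius $R+r$. Hence the maximal radius of extension is infinite.

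For the last statement, take $y=\mathcal J(z)$ with $S(\mathcal J(z))\neq0$. ∎

## 5. Rigidity of barycenters

### 5.1. Mixtures of exponentials of polynomials

**Theorem 1.** *Let $\mu_0,\mu_1\in\mathcal E_d$. If $\mu_t\in\mathcal E_d$ for one $t\in(0,1)$, then the optimal map from $\mu_0$ to $\mu_1$ is affine.*

*Proof.* Write the density of $\mu_j$ as $\sum_{i\in\mathcal I_j}\pi_ig_i$ with $g_i=e^{-q_i}$, for $j\in\{0,t,1\}$. The function $\psi$ of Lemma 1 is a solution on $\mathbb R^d$ with weights $\pi$, and $T_0,T_1$ are diffeomorphisms. We apply Section 4 to this solution.

For $i\in\mathcal I_j$, let $Q_i=q_i(T_j)\in A$. Then (4.1) reads $c_i=u_ie^{Q_i}$. Observe that an element $Q\in A$ with $dQ=0$ is a real constant, since all its derivatives $X_aQ$ vanish. We now fix $j\in\{0,1\}$.

*Step 1: an inequality between masses.* For $y\in Y_+^\circ$, the map $T_j^y=\mathrm{Id}+s_j\nabla\psi_y$ is defined on $\mathbb R^d$ by Proposition 3. Its Jacobian matrix is positive definite, so it is injective and open. A change of variables gives
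$$\Theta(y):=\sum_{i\in\mathcal I_j}c_i(y)-\sum_{i\in\mathcal I_t}c_i(y)=\int_{\mathbb R^d\setminus T_j^y(\mathbb R^d)}p_j^{c(y)}\ \ge\ 0 . \tag{5.1}$$
At the points $\mathcal J(z)\in Y_+^\circ$, we have $c=\pi$ and $\Theta=0$. These points minimize $\Theta$ on the manifold $Y_+^\circ$, so $d\Theta$ vanishes there.

*Step 2: equality of masses.* Put $\theta_i=\pi_i$ for $i\in\mathcal I_j$ and $\theta_i=-\pi_i$ for $i\in\mathcal I_t$, and let $Q=\sum_i\theta_iQ_i$. Since $dc_i=c_i(du_i/u_i+dQ_i)$, Step 1 shows that the algebraic form
$$\omega=\sum_i\theta_i\frac{du_i}{u_i}+dQ$$
vanishes on the whole tangent space of $Y$ at each point $\mathcal J(z)\in Y^\circ$. These points are Zariski dense, so $\omega=0$. By Lemma 2(a), $Q$ is constant on $Y$.

Consequently, for every $y\in Y_+^\circ$ and every $z\in\mathbb R^d$,
$$\sum_{i\in\mathcal I_j}\pi_i\,q_i(T_j^y(z))=\sum_{i\in\mathcal I_t}\pi_i\,q_i(z)+\text{const}.$$
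The right-hand side tends to $+\infty$ with $\|z\|$, so $T_j^y$ is proper. Being also open, it is onto. By (5.1), $\Theta$ vanishes identically:
$$\sum_{i\in\mathcal I_j}u_ie^{Q_i}=\sum_{i\in\mathcal I_t}u_ie^{Q_i}\qquad\text{on }Y_+^\circ. \tag{5.2}$$

*Step 3: pairing the components.* Say that two indices of $\mathcal I_j\cup\mathcal I_t$ are equivalent if their functions $Q_i$ differ by a constant. Two distinct indices of the same mixture are not equivalent. Indeed, $T_j$ and $T_t$ are onto, and distinct probability densities are not proportional.

By Lemma 2(b), the equality (5.2) holds separately in each class. As no $u_i$ is zero, each class consists of one index $i\in\mathcal I_t$ and one index $i'\in\mathcal I_j$, with $c_i=c_{i'}$. Composing with $\mathcal J$, we obtain a bijection $i\mapsto i'$ and constants $\kappa_i>0$ such that
$$\pi_{i'}=\pi_i,\qquad g_{i'}(T_j(z))=\kappa_i\,g_i(z)\quad\text{for all }z\in\mathbb R^d .$$

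*Step 4: the Jacobian is constant.* Choose $l\in\mathcal I_t$ with $\kappa_l$ maximal. The equation of Definition 2 gives
$$\det M_j=\frac{\sum_{i\in\mathcal I_t}\pi_ig_i}{\sum_{i\in\mathcal I_t}\kappa_i\pi_ig_i}\ \ge\ \frac1{\kappa_l}.$$
On the other hand,
$$1=\int g_{l'}=\int g_{l'}(T_j)\det M_j=\int(\kappa_l\det M_j)\,g_l .$$
Since $g_l$ is a positive probability density, $\det M_j=1/\kappa_l$ everywhere.

This holds for $j=0$ and for $j=1$, so $G_0$ and $G_1$ are constant. The identity (3.3) then gives $D^3\psi=0$. Thus $T_0$ is affine, and so is $T=(T_0^{-1}-(1-t)\mathrm{Id})/t$. ∎

### 5.2. Gaussian mixtures

Recall that $MW_2^2(\mu_0,\mu_1)$ is the infimum of the quadratic cost over the couplings that belong to $GMM_{2d}(\infty)$. This infimum is attained [10, Proposition 4].

**Theorem 2.** *Let $\mu_0,\mu_1\in GMM_d(\infty)$, with $\mu_0$ absolutely continuous. The following properties are equivalent.*

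1. *$\mu_t\in GMM_d(\infty)$ for some $t\in(0,1)$.*
2. *$\mu_t\in GMM_d(\infty)$ for all $t\in(0,1)$.*
3. *The optimal plan for $W_2$ belongs to $GMM_{2d}(\infty)$.*
4. *$MW_2(\mu_0,\mu_1)=W_2(\mu_0,\mu_1)$.*
5. *$\mu_1$ is the image of $\mu_0$ by a map $x\mapsto\Lambda x+b$, with $\Lambda$ symmetric positive semidefinite.*

*Proof.* A map as in (5) is the gradient of a convex function, so it is optimal, and (3) follows. Linear images of GMM are GMM, which gives (3) ⇒ (2) ⇒ (1). Properties (3) and (4) are equivalent because the optimal plan is unique and the infimum defining $MW_2$ is attained.

Assume (1). It is enough to show that $T$ is affine, since it is the gradient of a convex function. By Lemma 1, $\mu_t$ is absolutely continuous. Hence $\mu_0$ and $\mu_t$ have positive analytic densities, and $T_0$ is analytic. So is $T_1=(\mathrm{Id}-(1-t)T_0)/t$.

Let $V$ be the support of a component of $\mu_1$, which is an affine subspace. The set $T_1^{-1}(V)$ has positive Lebesgue measure. By analyticity, $T_1(\mathbb R^d)\subset V$, and so $\mu_1(V)=1$. This applies to every component, so all the components of $\mu_1$ have the same support $V$.

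Translating $\mu_1$ only translates $T$ and $\mu_t$, so we may assume that $V$ is a linear subspace. If $V=\{0\}$, then $T$ is constant. Otherwise, let $\Pi$ be the orthogonal projection onto $V$. Since $\nabla\varphi\in V$ almost everywhere, $\varphi$ is constant in the directions of $V^\perp$. Thus $T=\widetilde T\circ\Pi$, where $\widetilde T$ is the optimal map from $\Pi\#\mu_0$ to $\mu_1$ in $V$.

The corresponding barycenter is $\Pi\#\mu_t$. These three measures are absolutely continuous GMM on $V$, so $\widetilde T$ is affine by Theorem 1. ∎

In particular, the affine case of equality in [10, Proposition 6] requires a symmetric positive semidefinite linear part.

### 5.3. Consequences and examples

**Corollary 2.** *Let $\mu_0,\mu_1$ be as in Theorem 2, and suppose that (5) fails. For every $t\in(0,1)$, the functional (2.1) has no minimizer in $GMM_d(\infty)$. Along any minimizing sequence, the number of components tends to infinity.*

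*Proof.* Gaussian mixtures are dense for $W_2$ [10, Proposition 1], so the restricted and unrestricted infima agree. A minimizing sequence has bounded second moments. By lower semicontinuity and uniqueness of the barycenter, it converges weakly to $\mu_t$, which is not a GMM.

It remains to see that each $GMM_d(K)$ is weakly closed. Given a convergent sequence in this set, extract a subsequence along which the weights converge. The components whose limiting weight is positive form tight sequences of Gaussians. After a further extraction, they converge to possibly degenerate Gaussians. ∎

When both mixtures are absolutely continuous, (5) can be read on their parameters. By identifiability [10, Proposition 2], it means that the components can be paired so that paired components have equal weights and all pairs have the same Gaussian optimal map.

For instance, if the two lists of weights differ up to order, then no intermediate barycenter is a GMM. This covers the interpolation between a nondegenerate Gaussian and any nondegenerate mixture with at least two components. It also covers the one- and two-dimensional examples of [10, Section 4], whose weights are $\{0.3,0.7\}$ and $\{0.4,0.6\}$.

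## 6. Two generalizations

### 6.1. Barycenters of several mixtures in one dimension

**Proposition 4.** *Let $\mu_0,\dots,\mu_{J-1}\in\mathcal E_1$, and let $\nu$ be their barycenter with positive weights $\lambda_j$ summing to $1$. Then $\nu\in\mathcal E_1$ if and only if the $\mu_j$ are images of one another by increasing affine maps.*

*Proof.* The quantile function of $\nu$ is the weighted average of those of the $\mu_j$ [1]. This proves that the condition is sufficient.

Conversely, suppose that $\nu\in\mathcal E_1$. The increasing maps $T_j$ from $\nu$ to $\mu_j$ are analytic diffeomorphisms, and $\sum_j\lambda_jT_j=\mathrm{Id}$. Define $u_i$ and $U_j$ as in Section 3.1, with $\nu$ in the role of $\mu_t$, and denote by $U$ the sum associated with $\nu$. Then $T_j'=U/U_j$. Hence the fraction field of $A=\mathbb R[z,u,T_0,\dots,T_{J-1}]$ is stable under differentiation.

Construct $Y^\circ$ as in Section 4.1, and let $Y_+^\circ$ be its set of real points with all $u_i>0$. The integral curve through $y\in Y_+^\circ$ gives a solution of the analytic differential system
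$$(T_j^y)'(z)=\frac{p^{c(y)}(z)}{p_j^{c(y)}(T_j^y(z))},\qquad 0\le j<J,$$
where $p^c$ is the reweighted density of $\nu$.

The polynomial equations of $Y$ persist on the maximal interval of existence. One of them is $\sum_j\lambda_jT_j^y=\mathrm{Id}$, so $0<(T_j^y)'\le1/\lambda_j$. The solution is therefore global. This replaces Proposition 3, and Steps 1 to 4 in the proof of Theorem 1 show that each $T_j'$ is constant. ∎

### 6.2. Mixtures of Student distributions

Student mixtures are proposed in [10] as another setting for the distance $MW_2$. For them, Proposition 3 gives the following constraint.

**Proposition 5.** *Suppose that $\mu_0$, $\mu_1$ and one intermediate barycenter $\mu_t$ are mixtures of nondegenerate Student distributions on $\mathbb R^d$, with rational degrees of freedom larger than $2$. Then the components of the optimal map are algebraic functions.*

*Proof.* Apply Section 4 to the function of Lemma 1. There is an integer $n\geq1$ such that each $g_i^{-n}$ is a polynomial. The identity $u_i^n\,g_i^{-n}(T_j)=\pi_i^n$ holds in $A$, so $c(y)=\pi$ for every $y\in Y_+^\circ$.

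By Proposition 3 and a change of variables, $T_0^y$ sends $\mu_t$ to the restriction of $\mu_0$ to $T_0^y(\mathbb R^d)$. This restriction has mass one, so it is $\mu_0$. By uniqueness of the optimal map, $\nabla\psi_y=\nabla\psi$, and thus $y=\mathcal J(z(y))$.

The manifold $Y_+^\circ$ is therefore contained in $\mathcal J(\mathbb R^d)$, and $F$ has transcendence degree $\dim Y\le d$. The $d$ components of the diffeomorphism $T_0$ are algebraically independent. Hence the components of $T_1=T\circ T_0$ are algebraic over them. ∎

For example, on the line, the Student distribution function with four degrees of freedom is algebraic. The one with three degrees of freedom contains an arctangent and is not algebraic. So no intermediate barycenter of these two distributions is a Student mixture with rational degrees of freedom.

## 7. Discussion and conclusion

When one endpoint is absolutely continuous, the interior of the Wasserstein geodesic between two Gaussian mixtures either lies entirely in $GMM_d(\infty)$ or avoids it entirely. The first case occurs only for affine transport, where $MW_2$ and $W_2$ already coincide. In every other case, exact $W_2$ interpolation within the model is impossible, however many components are allowed.

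Three questions are not settled here. The first is the case where both mixtures have degenerate components. Mixtures of Dirac masses show that the optimal plan need not be affine there, but properties (1) and (3) of Theorem 2 might remain equivalent. The second is the case of three or more mixtures in dimension $d\ge2$, for which we have no analogue of (3.3). The third is quantitative: Corollary 2 does not say how many components are needed to approximate a barycenter to a given accuracy.

## Appendix: proofs

### Logarithmic differentials and exponentials (Lemma 2)

*(a)* Restrict to a smooth Zariski open set on which $Q$, the $f_i$ and the $1/f_i$ are regular. Suppose that $dQ\ne0$ at some complex point. Complete $dQ$ to a basis of the cotangent space at this point with differentials of coordinate functions. Fixing the values of these coordinates defines an algebraic curve through the point, on which $Q$ is not constant.

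On the compact Riemann surface associated with this curve, $Q$ has a pole. At that pole, $dQ$ has a pole of order at least two, whereas each $df_i/f_i$ has at most a simple pole. This contradicts the relation.

*(b)* Suppose that a nontrivial relation exists. Choose one with the smallest number $n$ of terms, among all choices of functions and open sets. All the $f_i$ are nonzero, and $n\ge2$ by Zariski density. After shrinking the open set and dividing by $f_1e^{Q_1}$, we may assume that $f_1=1$ and $Q_1=0$.

For any rational vector field $X$ on $Y$, differentiation gives
$$\sum_{i\ge2}(Xf_i+f_i\,XQ_i)\,e^{Q_i}=0$$
on a smaller open set. By minimality, $Xf_2+f_2XQ_2=0$ for all $X$. This means that $df_2/f_2+dQ_2=0$. By (a), $dQ_2=0$, contrary to the hypothesis. ∎
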